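# Width and Geodesic Growth Determine When Message Passing Neural Networks Can Tell a Sparse Block Model from a Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing neural networks (MPNNs) on sparse random graphs are usually analysed by replacing the graph with a branching tree. Coupling justifies this only up to half the typical geodesic distance, beyond which the receptive field fills with cycles. We determine when the replacement remains valid. Consider a fixed sparse stochastic block model on $n$ nodes whose neighbourhoods grow by a factor $d>1$ per hop, and an MPNN with $\ell$ layers, $w$-bit hidden states and arbitrary update functions. We prove that its accuracies on the graph and on the tree differ by at most $(\log n)^C\sqrt{wd^\ell/n}$ in expectation. The same bound holds, with $w+b$ in place of $w$, if $b$ bits of parameters are trained on the graph itself. The resulting threshold is sharp in the exponent. For $d^\ell=n^\beta$ with $\beta<1$, $w=n^\omega$, and nodes with private random bits, the tree approximation holds for every MPNN if $\beta+\min(\omega,\beta)<1$ and fails for some MPNN if $\beta+\min(\omega,\beta)>1$. We deduce a sharp width–depth trade-off for one classification task. We also separate oversquashing from underreaching in the planted partition model: with few labels and strong homophily or heterophily, there are depths at which every narrow MPNN is at chance while a wider one succeeds.

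## 1 Introduction

**Message passing with finite width.** An MPNN gives each node $i$ of a graph, with input $X_i$, a sequence of hidden states

$$H_i^{(0)}=\phi_0(X_i),\qquad H_i^{(t)}=\phi_t\Big(X_i,\,H_i^{(t-1)},\,\{\!\{H_j^{(t-1)}:j\in N(i)\}\!\}\Big),\tag{1}$$

where the last argument is the multiset of its neighbours' states. We allow arbitrary measurable $\phi_t$. We require only that each state consists of $w$ bits, and call $w$ the *width*. This covers the usual architectures at finite precision; degree normalisation costs one extra layer and $O(\log n)$ bits. Inputs may contain random bits, and hence random identifiers.

**Underreaching and oversquashing.** An MPNN *underreaches* if the information it needs lies outside its receptive field. It *oversquashes* if the information lies inside but cannot be carried by the hidden states [3]. Rubin, Loomba and Jones [1, 2] relate both effects to homophily and geodesic distances in sparse random graphs, by factorising a bound on the Jacobian. Their underreaching factor is the probability that two nodes are within distance $\ell$, which they approximate by a quantity of order $d^\ell/n$. We ask whether their distinction can be made for accuracy itself. Is there information in the receptive field of a typical node that no narrow MPNN can use, and how narrow is narrow?

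**Prior work.** Jacobian bounds on oversquashing [1, 2, 4, 5] depend on derivative bounds for the update functions. Lower bounds that allow arbitrary updates are known for purpose-built retrieval tasks [3], for worst-case graphs through distributed computing [6], and for bounded message alphabets on trees near the reconstruction threshold [7].

On sparse random graphs the standard tool is the tree approximation, also called density evolution [8]. It underlies the analysis of local classifiers in block models [9–12]. These analyses couple the whole receptive field to a tree, which is possible only while $d^{2\ell}\ll n$. A trade-off of the same shape as ours, between memory and sample size, is known for detecting repeats in a stream [13].

**Our contributions.** We show that the tree approximation survives until the *product of the width and the underreaching factor* is of order one, up to logarithms. For polylogarithmic width this doubles the range of admissible depths. A matching construction shows that the range cannot be extended in the exponent; see Sec. 2. We then exhibit classification tasks whose failure is provably due to oversquashing; see Sec. 3. Appendices A, B and C contain the definitions, theorems and proofs.

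## 2 Width times receptive field decides whether the graph looks like a tree

**The tree approximation beyond coupling.** Take any family of $2^b$ MPNNs of depth $\ell$ and width $w$. Theorem 1 states that

$$\mathbb E\max_{\text{family}}\big|\text{accuracy on the graph}-\text{accuracy on the tree}\big|\le(\log n)^C\sqrt{\frac{(w+b)\,d^\ell}{n}}.\tag{2}$$

Conversely, an MPNN can flood the identifiers of a random sample of nodes and notice when one arrives along two geodesics. This uses the coordinated sampling of Cohen [14], and it succeeds once $d^\ell\min(w,d^\ell)$ exceeds $n$ by a power. So, to leading order, an MPNN of width $w$ can tell the graph from the tree starting at depth

$$\ell=\max\Big\{\log_d\frac nw,\ \frac12\log_d n\Big\};\tag{3}$$

see Theorem 2.

**Why narrow networks miss the cycles.** We unfold the graph into a tree, one generation at a time. At each step two overlapping neighbourhoods communicate through a few hidden states, and we show that they cannot detect the overlap (Lemma 2).

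Two difficulties arise. First, a neighbourhood is explored adaptively, so Shearer's inequality and read-$k$ bounds [15] do not apply. Lemma 1 supplies a replacement by polynomial extrapolation. It is related to revealment bounds [16] and to concentration for decision forests [17, 18]. Second, messages travel in both directions, so the two sides can search for their overlap interactively. Following information complexity [19], we condition on a variable that makes the sides independent. We construct it by padding both explorations to deterministic sizes.

## 3 Oversquashing alone can make node classification fail

**A sharp trade-off.** Take two perfectly homophilic classes with different sizes, equal mean degrees and no features. Their trees have the same law, but their cycle counts differ. Corollary 2.1 shows that classification becomes possible exactly at the threshold in Eq. (3). Until the depth falls to $\frac12\log_dn$, each layer removed must be paid for by a factor $d$ in width, to leading order.

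**The planted partition.** Now take the model used in [1]: two equal classes, mean degree $d$ and edge homophily $h$. Reveal a fraction $n^{-a}$ of the labels, and put

$$\kappa=d(2h-1)^2,\qquad\theta=\log_d\kappa,\qquad d^\ell=n^{\beta+o(1)}.$$

If $a>\theta\beta$, the tree carries asymptotically no information about the root. By Eq. (2), every MPNN with width exponent $\omega<1-\beta$ is then at chance.

The receptive field can nevertheless be informative, because branches with similar class composition meet more often. Theorem 3 turns this into an MPNN that succeeds for a range of $a>\theta\beta$ whenever $d\ge4$ and $\min(\omega,\beta)>1-(2\theta-1)\beta$.

For example, let $d=20$, $h\in\{0.1,0.9\}$, $\beta=0.9$ and $a=0.8$. Every MPNN of width $n^{0.09}$ has limiting accuracy $1/2$. Some MPNN of the same depth and width $n^{0.6}$ has limiting accuracy above $0.92$.

## 4 Conclusion

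On sparse block models, the validity of the tree approximation depends on width as well as depth, and Eq. (3) gives its boundary. Below the boundary, no choice of update functions or random identifiers lets an MPNN exploit the cycles in its receptive field. Our results concern finite-precision states and depths below the typical geodesic distance. In the planted partition we do not determine the exact width exponent at which an MPNN first improves on the tree's label threshold. When $2\theta\beta>1$ it lies between $1-\beta$ and $1-(2\theta-1)\beta$, a gap of $O(1/\log d)$ at fixed $h$.

## References

[1] J. Rubin, S. Loomba and N. S. Jones. Geodesic distributions reveal how heterophily and bottlenecks limit the expressive power of message passing neural networks. *LoG*, 2023.

[2] J. Rubin, S. Loomba and N. S. Jones. Limits of message passing for node classification: How class-bottlenecks restrict signal-to-noise ratio. arXiv:2508.17822.

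[3] U. Alon and E. Yahav. On the bottleneck of graph neural networks and its practical implications. *ICLR*, 2021.

[4] J. Topping et al. Understanding over-squashing and bottlenecks on graphs via curvature. *ICLR*, 2022.

[5] F. Di Giovanni et al. On over-squashing in message passing neural networks: The impact of width, depth, and topology. *ICML*, 2023.

[6] A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

[7] V. Jain, F. Koehler, J. Liu and E. Mossel. Accuracy-memory tradeoffs and phase transitions in belief propagation. *COLT*, 2019.

[8] T. Richardson and R. Urbanke. The capacity of low-density parity-check codes under message-passing decoding. *IEEE Trans. Inf. Theory*, 2001.

[9] V. Kanade, E. Mossel and T. Schramm. Global and local information in clustering labeled block models. arXiv:1404.6325.

[10] E. Mossel and J. Xu. Local algorithms for block models with side information. arXiv:1508.02344.

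[11] A. Baranwal, K. Fountoulakis and A. Jagannath. Optimality of message-passing architectures for sparse graphs. arXiv:2305.10391.

[12] A. Baranwal. The value of depth in message passing on sparse graphs: A Kesten–Stigum dichotomy. arXiv:2607.16676.

[13] I. Dinur. On the streaming indistinguishability of a random permutation and a random function. *EUROCRYPT*, 2020.

[14] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.*, 1997.

[15] D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan. A tail bound for read-$k$ families of functions. arXiv:1205.1478.

[16] O. Schramm and J. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Ann. Math.*, 2010.

[17] C. Beck, R. Impagliazzo and S. Lovett. Large deviation bounds for decision trees and sampling lower bounds for AC0-circuits. *FOCS*, 2012.

[18] Y. Alekseev, M. Göös, K. Myasnikov, A. Riazanov and D. Sokolov. Sampling permutations with cell probes is hard. arXiv:2512.02724.

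[19] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.

[20] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*, 2009.

[21] W. Evans, C. Kenyon, Y. Peres and L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.

[22] H. Kesten and B. Stigum. A limit theorem for multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.

## A Definitions

**Definition 1 (Block model and its tree).** Fix a positive probability vector $\boldsymbol\pi$ on $k$ classes and a symmetric non-negative matrix $\mathbf B$. Assume that $\mathbf B\operatorname{diag}(\boldsymbol\pi)v=dv$ for some positive vector $v$ and some $d>1$. This holds for every irreducible supercritical model, and whenever all classes have the same mean degree $d>1$.

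The graph $G$ has $n_c=\pi_cn+O(1)$ nodes in class $c$, and independent edges with probabilities $B_{c_ic_j}/n$. In the associated *tree*, the root has class law $\boldsymbol\pi$, and a node of class $c$ has independent $\mathrm{Poisson}(B_{cc'}\pi_{c'})$ numbers of children of each class $c'$.

In both, the inputs $X_i$ take values in a standard Borel space. Given the classes, they are independent of each other and of the edges. Their law depends only on the class and on $n$.

**Definition 2 (Scored MPNN).** A scored MPNN $F$ of depth $\ell$ and width $w\ge1$ consists of updates as in Eq. (1), with values in $\{0,1\}^w$, and a score $f:\{0,1\}^w\times[k]\to[0,1]$. Write

$$F(G)=\frac1n\sum_if(H_i^{(\ell)},c_i),\qquad F(\mathrm{tree})=\mathbb E f(H_{\rm root}^{(\ell)},c_{\rm root}).$$

Classification accuracy is one such score.

**Definition 3 (Query algorithm).** A query algorithm draws a seed, independent of its input $x=(x_1,\dots,x_N)$, and reads distinct coordinates one at a time. Each choice depends on the seed and on the earlier answers. Its *view* is the seed together with the answers. We write $p_i(x)$ for the probability, over the seed alone, that coordinate $i$ is read on input $x$.

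**Remark on notation.** Put $L=\log n$. Constants $C$ depend only on $(\boldsymbol\pi,\mathbf B)$ and may change from line to line, and $n$ is large. An event holds *overwhelmingly* if it fails with probability $O(n^{-A})$ for every $A$.

The *ball* of radius $t$ about a node comprises the nodes within distance $t$, their classes and inputs, and the edges with an endpoint within distance $t-1$.

We write $D$ for relative entropy and $\mathrm{Hel}^2(P,Q)=1-\int\sqrt{dP\,dQ}$. The metric $\mathrm{Hel}$ contracts under Markov kernels and satisfies $\mathrm{Hel}^2\le d_{\rm TV}\le\sqrt2\,\mathrm{Hel}$.

## B Theorems

**Theorem 1 (Narrow MPNNs behave as on the tree).** *In the model of Definition 1, let $\mathcal F$ be any family of at most $2^b$ scored MPNNs of depth $\ell$ and width $w$. Then*

$$\mathbb E\max_{F\in\mathcal F}|F(G)-F(\mathrm{tree})|\le L^C\sqrt{\frac{(w+b)\,d^\ell}{n}}.$$

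**Interpretation for Theorem 1.** The maximum is inside the expectation. The network may therefore be selected from $\mathcal F$ after seeing the graph, the inputs and all the classes.

**Lemma 1 (Spread-out queries see little entropy).** *Let $P$ be a product law on $N\le n^4$ coordinates, and let $Q$ be any law on the same space. For a query algorithm and $\epsilon>0$, let $\mathcal G=\{x:\max_ip_i(x)\le\epsilon\}$. Then*

$$\mathrm{Hel}^2(Q_{\rm view},P_{\rm view})\le C\epsilon L^2\big(1+D(Q\|P)\big)+n^5Q(\mathcal G^c)+n^{-10}.$$

**Lemma 2 (Overlaps are hard to detect).** *Take $J\le n$ independent block models with class sizes $\pi_cn+O(L)$. In each, Alice and Bob have at most $L^2$ roots apiece, drawn independently and uniformly from prescribed classes. Let $V_A,V_B$ list the isomorphism types of the radius-$t$ balls about their respective roots, where $d^t\le n/L^{20}$.*

*Consider a private-coin protocol on $(V_A,V_B)$ with $O(L)$ messages of fixed lengths, totalling $W$ bits. Making $V_A,V_B$ independent, with the same marginals, changes the law of its transcript by at most $L^C\sqrt{(W+J)d^t/n}$ in Hellinger distance.*

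In the remaining statements,

$$\ell=(\beta+o(1))\log_dn,\qquad w=n^{\omega+o(1)},\qquad0<\beta<1,\quad\omega\ge0,\tag{4}$$

and every input includes an independent uniform random number.

**Theorem 2 (The threshold is sharp).** *Consider any model of Definition 1, under Eq. (4).*

1. *If $\beta+\min(\omega,\beta)<1$, then $\sup_F|\mathbb EF(G)-F(\mathrm{tree})|\to0$.*
2. *If $\beta+\min(\omega,\beta)>1$, there are scored MPNNs with $F(\mathrm{tree})\to0$ and $\liminf\mathbb EF(G)>0$.*

**Corollary 2.1 (A sharp width–depth trade-off).** *Take classes of proportions $1/3$ and $2/3$, each of mean degree $d>1$, with no edges between them and no features. Assume Eq. (4). If $\beta+\min(\omega,\beta)<1$, every MPNN has expected class-balanced accuracy $1/2+o(1)$. If $\beta+\min(\omega,\beta)>1$, some MPNN achieves $(1+s_d)/2-o(1)$, where $s_d$ is the survival probability of a $\mathrm{Poisson}(d)$ tree.*

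**Theorem 3 (Oversquashing in the planted partition).** *Take two classes of size $n/2$ and $\mathbf B=2d\left[\begin{smallmatrix}h&1-h\\1-h&h\end{smallmatrix}\right]$, with $d\ge4$, $0<h<1$ and $\kappa=d(2h-1)^2>1$. Put $\theta=\log_d\kappa$ and assume Eq. (4). The only feature of a node is its class, revealed independently with probability $\gamma=n^{-a}$, where $a>\theta\beta$.*

1. *If $\omega<1-\beta$, every MPNN has expected accuracy $1/2+o(1)$.*
2. *Suppose that $\eta:=\min(\omega,\beta)+(2\theta-1)\beta-1>0$ and $a<\theta\beta+(1-\theta)\eta/\theta$. Then some MPNN has expected accuracy at least $1-1/\kappa-o(1)$, and $1-1/\kappa>1/2$.*

**Interpretation for Theorem 3.** The networks in the two parts have the same receptive field, so the failure in part 1 is not underreaching whenever part 2 applies. Such parameters exist whenever $d(2h-1)^4>1$, a condition symmetric between homophily and heterophily.

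## C Proofs

### C.1 Main

**Proof of Lemma 1.** Put $K=\lceil L\rceil$ and $m=\lfloor1/(2\epsilon)\rfloor$. The claim is trivial unless $m\ge16K^2$ and $D(Q\|P)<\infty$. Take $\alpha_j$, $\psi$ and $\Gamma=O(\epsilon L^2)$ from Proposition 2.

A query $e$ is specified by a seed and the answers so far. Let $i(e)$ be the coordinate it reads. Let $g_e$ be the density, relative to $P_{i(e)}$, of the conditional law of its answer under $Q$. Define

$$\xi_e=\frac{g_e-1}{g_e+1}-\int\frac{g_e-1}{g_e+1}\,dP_{i(e)},\qquad\Delta_e=\int\frac{(g_e-1)^2}{g_e+1}\,dP_{i(e)}.$$

Then $|\xi_e|\le2$. Under $P$, the variable $\xi_e$ has conditional mean zero and variance at most $\Delta_e$. Under $Q$ it has conditional mean $\Delta_e$. Summing over the queries of one run, put

$$\mathcal E=\mathbb E_Q\sum_e\Delta_e=\mathbb E_Q\sum_e\xi_e.$$

Now perform runs $j=0,\dots,m-1$ in turn on the same input, with independent seeds. Call a query *fresh* if no earlier run read its coordinate, and let

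$$Y=\sum_{j}\ \sum_{e\text{ fresh in run }j}\Big(\frac{\alpha_j}{2\Gamma}\xi_e-\frac{\alpha_j^2}{4\Gamma^2}\Delta_e\Big).$$

Under $P$, the answer to a fresh query has law $P_{i(e)}$ given everything read so far. Also $|\alpha_j\xi_e/(2\Gamma)|\le1$, and $\exp(y)\le1+y+y^2$ on $[-1,1]$. Hence $\mathbb E_P\exp(Y)\le1$. The variational formula for relative entropy gives $\mathbb E_QY\le D(Q\|P)$.

Given the input $x$ and the seed of run $j$, its query $e$ is fresh with probability $(1-p_{i(e)}(x))^j$. Using $\sum_j\alpha_j^2\le\Gamma$, we obtain

$$\mathbb E_QY\ge\frac1{2\Gamma}\,\mathbb E_Q\sum_e\psi\big(p_{i(e)}(x)\big)\xi_e-\frac{\mathcal E}{4\Gamma}.$$

We have $|\psi-1|\le8K/K!$ on $\mathcal G$, and $|\psi-1|\le9K$ always. Therefore

$$\mathcal E\le4\Gamma D(Q\|P)+4N\big(8K/K!+9K\,Q(\mathcal G^c)\big).$$

The squared Hellinger distance between the two laws of the answer to $e$ is at most $\Delta_e/2$. Proposition 3 now gives $\mathrm{Hel}^2(Q_{\rm view},P_{\rm view})\le5\mathcal E$. Since $K!$ grows faster than any power of $n$, the claim follows. ∎

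**Proof of Lemma 2.**

*Step 1: a variable that separates the players.* Put

$$N_{j,c}=\big\lceil\pi_cv_cL^5d^j(1+1/L)^j\big\rceil\asymp L^5d^j\qquad(0\le j\le t).$$

In each graph, each player performs a *padded search*. Level $0$ contains the player's roots. Level $j+1$ contains the unused nodes adjacent to level $j$. Each level is completed with uniformly chosen unused *fillers*, so that level $j$ has exactly $N_{j,c}$ nodes of class $c$. We call these nodes a *cell*. If there are too many neighbours, the search *overflows* and keeps a random subset of the right size.

The number of unused class-$c$ nodes adjacent to level $j$ is binomial. By the eigenvector equation for $v$, its mean lies between $N_{j+1,c}/2$ and $(1-\frac1{2L})N_{j+1,c}$. Chernoff's bound shows that overwhelmingly no search overflows. We may thus replace a player's input by a dummy symbol on overflow.

Let $\Lambda_A$ denote Alice's level sets. Her *domain* consists of the inputs in levels $\le t$ and the edge indicators of pairs meeting a level $<t$. Given $\Lambda_A$, her roots and her domain determine $V_A$. The same holds for Bob. Define

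$$Z=(\Lambda_A,\ \Lambda_B,\ \text{the values of the variables in both domains}).$$

The probability that Alice produces given roots and levels depends only on the variables in the corresponding domain, and likewise for Bob. Given $(\Lambda_A,\Lambda_B)$, the joint law is therefore a product measure multiplied by one factor for each player. Fixing the shared variables shows that

$$V_A\text{ and }V_B\text{ are independent given }Z.\tag{5}$$

*Step 2: short messages are nearly independent of $Z$.* Let $M$ be a $W$-bit function of $V_A$ and independent randomness. We claim that

$$\mathrm{Hel}\big(\mathrm{Law}(M,Z),\ \mathrm{Law}(M)\otimes\mathrm{Law}(Z)\big)\le\delta:=L^C\sqrt{(W+J)d^t/n}.\tag{6}$$

Condition on Alice not overflowing, at negligible cost. Class-preserving permutations of the nodes fix $V_A$ and act transitively on the possible values of $\Lambda_A$, because cell sizes are deterministic. Hence $M$ is independent of $\Lambda_A$. Fix $\Lambda_A$.

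Each graph now has the following law.

- The inputs are unconditioned. So are the pairs within a level, and the pairs that avoid all levels $<t$.
- In each cell of level $j\ge1$, of size $N$, a uniform subset of $R$ nodes have *parents*, meaning neighbours in level $j-1$. Here $R$ is the binomial variable of Step 1, conditioned to be at most $N$.
- These nodes have independent parent sets, each conditioned to be non-empty. Different cells are independent, and there are no other edges.

We encode the parent sets as follows. Give each node $y$ in level $j\ge1$ a vector $\mathbf K_y$ counting its parents in each class. Also give it independent uniform $[0,1]$ *clocks* $T_{yx}$, one for each $x$ in level $j-1$. Its parents in class $c$ are the $K_{y,c}$ nodes of that class with the smallest clocks.

Let $P_1$ be the joint law of the inputs, the unconditioned pairs, the vectors $\mathbf K_y$ and the clocks. It fails to be a product only through the counts $R$. Let $P_0$ be the product law in which each $\mathbf K_y$ is instead non-zero independently, with probability $p=\mathbb ER/N\in[\frac13,1-\frac1{2L}]$. The method of types gives

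$$-\log\mathbb P(\mathrm{Bin}(N,p)=r)\le\log(N+1)+\frac{(r-Np)^2}{Np(1-p)}.$$

Since $\operatorname{Var}R\le2N$, each cell contributes $O(L)$ to $D(P_1\|P_0)$. Consequently

$$\mathbb E_M\,D\big(P_1(\cdot\mid M)\,\|\,P_0\big)\le W+O(JL^2).\tag{7}$$

We now express Bob's search as a query algorithm on these variables. His random choices form the seed, which is independent of the variables and of $M$. Call $T_{yx}$ *small* if it is at most $L^3$ divided by the size of the cell of $x$. To *open* a node $x$, Bob reads:

- its input and its unconditioned pairs;
- $\mathbf K_x$ and all clocks $T_{x\,\cdot}$ and $T_{\cdot\,x}$;
- $\mathbf K_y$ and all clocks $T_{y\,\cdot}$, for each $y$ with $T_{yx}$ small.

He opens every node in his own levels.

Overwhelmingly under $P_1$, the ball bounds of Proposition 1 hold, and every $y$ has between $L^3/2$ and $2L^3$ small clocks in each class. On this event every parent has a small clock. Opening $x$ then finds all its neighbours, so $\Lambda_A$ and Bob's view determine $Z$.

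On the same event, each variable is read only if Bob opens one of $O(L^3)$ nodes, and these nodes are determined by the variables. A node is opened only if, for some $j$, a node within distance $t-j$ of it is one of Bob's roots or fillers at level $j$. Over the seed, this has probability at most

$$\sum_{j\le t}L^2d^{t-j}\cdot\frac{CL^5d^j}n=O(L^8d^t/n).$$

Apply Lemma 1 with $\epsilon=CL^{11}d^t/n$, $P=P_0$ and $Q=P_1(\cdot\mid M)$. Average over $M$ and $\Lambda_A$ using Eq. (7). This shows that $\mathrm{Law}(M,Z)$ is within $\delta/2$ of $\mathrm{Law}(M)\otimes\zeta$ for some law $\zeta$. Taking marginals, $\mathrm{Law}(Z)$ is within $\delta/2$ of $\zeta$. This proves Eq. (6), which also holds with the players exchanged.

*Step 3: removing the interaction.* Consider three laws for $Z$ together with the first $j$ messages:

- $\mathsf P_j$ is the true law;
- under $\mathsf A_j$, the pair $(V_A,Z)$ has its true law and $V_B$ is independent of it;
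- under $\mathsf Q_j$, the variables $V_A,V_B,Z$ are mutually independent.

Under $\mathsf A_j$ the transcript is a randomised function of $V_A$. Hence Eq. (6) gives $\mathrm{Hel}(\mathsf A_j,\mathsf Q_j)\le\delta$ for every $j$.

Suppose that Alice sends message $j+1$. The inputs and coins consistent with a transcript form a product set. By Eq. (5), her conditional law given $Z$ and the transcript is therefore the same under $\mathsf P_j$ and $\mathsf A_j$. The next message is produced by the same kernel in both, so

$$\mathrm{Hel}(\mathsf P_{j+1},\mathsf Q_{j+1})\le\mathrm{Hel}(\mathsf P_j,\mathsf A_j)+\delta\le\mathrm{Hel}(\mathsf P_j,\mathsf Q_j)+2\delta.$$

Bob's messages are handled symmetrically. Since $\mathsf P_0=\mathsf Q_0$, the final distance is $O(L\delta)$. ∎

**Proof of Theorem 1.** We may assume $d^\ell\le n/L^{20}$, so that $\ell=O(L)$.

*Step 1: one network.* Let $\mathcal N_0$ be $G$ with a uniform root $o$. We define rooted graphs $\mathcal N_s$ recursively. In $\mathcal N_s$, generations $0,\dots,s$ form a tree, and each node $x$ of generation $s$ belongs to its own independent block model $G_x$. To obtain $\mathcal N_{s+1}$, keep the number and classes of the neighbours of $x$ in $G_x$, but place each neighbour in its own independent copy of the random graph $G_x-x$. All class sizes remain $\pi_cn+O(L)$.

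We compare the laws of $H_o^{(\ell)}$ in $\mathcal N_s$ and $\mathcal N_{s+1}$. Put $t=\ell-s-1$, and call the nodes of generation $s+1$ *ports*. Only their states at times $\le t$ affect $H_o^{(\ell)}$.

Condition on generations $\le s$, with their inputs, and on the number and classes of the ports of each $x$. Overwhelmingly, generation $s$ has $J\le L^2d^s$ nodes, each with at most $L^2$ ports. In $\mathcal N_s$, the ports of $x$ are distinct uniform nodes of the prescribed classes in $G_x-x$.

Sample the ports with replacement instead. By Proposition 1, the probability that two ports of some $x$ coincide, or lie within distance $t$ in $G_x-x$, is at most $L^CJd^t/n\le L^Cd^\ell/n$. Outside this event, the states of a port up to time $t$ can be computed from its radius-$t$ ball in $G_x-x$ and the states of $x$, as though no other port were present. We use this rule from now on.

Let $\mathcal M_i$ be the resulting computation when the first $i$ ports of every $x$ take their balls from separate independent graphs. The last of these is the computation in $\mathcal N_{s+1}$.

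To compare $\mathcal M_{i-1}$ with $\mathcal M_i$, give Alice the ball of the $i$th port of every $x$. Give Bob the balls of the later ports; he generates those of the earlier ports privately. At each time step Alice sends the states of her ports, and Bob returns the states of generation $s$. Finally Bob announces $H_o^{(\ell)}$. This takes $O(L)$ messages and $W=O(LJw)$ bits. Making their inputs independent turns $\mathcal M_{i-1}$ into $\mathcal M_i$. By Lemma 2, the output law moves by at most

$$L^C\sqrt{wJd^t/n}\le L^C\sqrt{wd^\ell/n}.$$

Sum over $i\le L^2$ and $s<\ell$. The first $\ell$ generations of $\mathcal N_\ell$ have binomial offspring, each within $O(L/n)$ of the Poisson law in total variation. Hence, for every $F$,

$$|\mathbb EF(G)-F(\mathrm{tree})|\le L^C\sqrt{wd^\ell/n}.\tag{8}$$

*Step 2: a family.* Let $M$ record a maximising $F\in\mathcal F$ and the sign $\varsigma$ of $F(G)-F(\mathrm{tree})$. Its entropy is at most $b+1$.

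Breadth-first search from a uniform root is a query algorithm on the independent edges and inputs. By Proposition 1, overwhelmingly $\max_ip_i\le2L^2d^\ell/n$. Apply Lemma 1 to the conditional laws given $M$. It shows that $M$ and the ball about $o$ are within $L^C\sqrt{(b+1)d^\ell/n}$ of being independent.

The quantity to be bounded equals $\mathbb E\big[\varsigma\,(f(H_o^{(\ell)},c_o)-F(\mathrm{tree}))\big]$, with $F$ selected by $M$. If $M$ and the ball were independent, Eq. (8) would bound it. Adding the two errors completes the proof. ∎

**Proof of Theorem 2.** For part 1, use Theorem 1 if $\beta+\omega<1$. Otherwise $2\beta<1$. The usual breadth-first coupling of the ball with the tree then fails with probability $O(L^4d^{2\ell}/n)=o(1)$.

For part 2, choose $\omega'<\min(\omega,\beta)$ with $\beta+\omega'>1$, and put $q=n^{\omega'-\beta}$. Each node draws an identifier of $\lceil4\log_2n\rceil$ bits and becomes a *landmark* with probability $q$. With probability $1-o(1)$ all identifiers are distinct.

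The state at time $t$ holds the node's identifier. For every landmark within distance $t$, it also holds three geodesics to that landmark, or all of them if there are fewer. The update extends the neighbours' geodesics to the landmarks not yet listed. By Proposition 1 and Chernoff's bound, overwhelmingly every state fits in $L^Cqd^\ell\le w$ bits. We truncate otherwise.

Let $S_j$ be the set of nodes at distance $j$ from $o$, and let $\mathcal U_j\subseteq S_j$ consist of those joined to $o$ by a unique geodesic. Write $\mathcal U=\mathcal U_{\ell-1}$. A landmark in $S_\ell$ is *single* if it has exactly one neighbour in $S_{\ell-1}$, and that neighbour lies in $\mathcal U$. It is *double* if it has exactly two such neighbours, both in $\mathcal U$. The root recognises both kinds from its list of geodesics. Let $N_1$ and $N_2$ count them.

On the tree, $v(S_j)/d^j$ is a non-negative $L^2$-bounded martingale, where $v(U)=\sum_{x\in U}v_{c_x}$. Its limit is therefore positive with positive probability. Couple the graph to the tree up to depth $j_0=\lfloor\sqrt L\rfloor$, so that $\mathcal U_{j_0}=S_{j_0}$, and apply Proposition 4(a) to this set. On the event that the limit is positive, up to probability $o(1)$,

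$$|\mathcal U_j|\ge d^j/L\qquad(j_0\le j\le\ell).\tag{9}$$

Some class holds at least $|\mathcal U|/k$ nodes of $\mathcal U$, and its row of $\mathbf B$ is non-zero. Given the search to depth $\ell-1$, the count $N_2$ is thus a sum of independent indicators with mean at least $L^{-C}qd^{2\ell}/n\to\infty$. Take the score $\mathbf 1\{N_2\ge1\}$. On the tree it vanishes unless identifiers coincide. ∎

**Proof of Corollary 2.1.** The tree and its inputs have the same law for both classes, so the first claim follows from Theorem 2.

For the second, use the network above. For a $\mathrm{Poisson}(d)$ tree, the martingale limit is almost surely positive on survival [22]. So Eq. (9) holds with probability $s_d-o(1)$. If the root has class $c$, then on this event

$$N_1=(1+o_P(1))\,qd\,|\mathcal U|,\qquad N_2=(1+o_P(1))\,\frac{qd^2|\mathcal U|^2}{2n_c}.$$

Thus $N_1^2/(2qN_2)=(1+o_P(1))n_c$, which identifies the class. If $N_2=0$, the root tosses a coin. ∎

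**Proof of Theorem 3.** Write the classes as $\sigma_x=\pm1$. Put $\mu=d(2h-1)$, so that $\mu^2=d\kappa$, and let $m(U)=\sum_{x\in U}\sigma_x$.

*Part 1.* On a fixed tree, the mutual information between $\sigma_o$ and the classes of a set $U$ is at most $\sum_{x\in U}(2h-1)^{2\,\mathrm{dist}(o,x)}$ bits [21]. For the labelled nodes within depth $\ell$, this sum has mean $\gamma\sum_{j\le\ell}\kappa^j\to0$. Every classifier on the tree therefore has accuracy $1/2+o(1)$. Theorem 1 transfers this to $G$.

*Part 2: the network.* Since $\eta>0$, we have $2\theta\beta>1$, and so $\kappa>\sqrt d\ge2$. Choose $\zeta$ with

$$\frac{a-\theta\beta}{1-\theta}<\zeta<\frac\eta\theta,$$

noting that $\eta/\theta<\beta$. Put $s=\lfloor\zeta\log_dn\rfloor$ and $r=\ell-1-s$. Take $q=n^{\omega'-\beta}$ with $\omega'$ just below $\min(\omega,\beta)$. Then both

$$\gamma d^s\kappa^r\qquad\text{and}\qquad q\kappa^{\ell+r}/n\tag{10}$$

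grow like positive powers of $n$.

Run the network of Theorem 2, and let it also store geodesics to the labelled nodes, with their labels. These fit in the width, because $\beta-a<(1-\theta)\beta<1-(2\theta-1)\beta<\omega$.

For $x\in\mathcal U_s$, let $U(x)$ be the set of nodes of $\mathcal U$ whose geodesic passes through $x$. Put $M_x=m(U(x))$, and let $R_x$ be the sum of the revealed labels in $U(x)$. For $z\in U(x)$ set $\varphi(z)=R_x$. Define:

- $\Sigma_1$, the sum of $\varphi(z)$ over single landmarks, where $z$ is the neighbour in $\mathcal U$;
- $\Sigma_2$, the sum of $\varphi(z)+\varphi(z')$ over double landmarks, where $z,z'$ are the neighbours in $\mathcal U$;
- $N_0$, equal to $qn$ minus the number of landmarks within distance $\ell$.

The root computes

$$T=\Sigma_2-\frac{N_1\Sigma_1}{N_0}$$

and outputs the sign of $\mu^{\ell-1}T$.

*The signal.* On the tree, $Y_j=m(S_j)/\mu^j$ is a martingale with $\mathbb E\sigma_oY_j=1$ and $\mathbb EY_j^2=\sum_{i\le j}\kappa^{-i}$. By Cauchy–Schwarz, its limit satisfies $\mathbb P(\sigma_oY>0)\ge1-1/\kappa$. On this event the tree survives, so we may assume Eq. (9).

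Proposition 4(b), applied to $S_{j_0}$, gives

$$m(\mathcal U)/\mu^{\ell-1}=Y_{j_0}+o_P(1).\tag{11}$$

Applied to each of the two classes within $\mathcal U_s$, it gives $\sum_x\sigma_xM_x=(1+o(1))\mu^r|\mathcal U_s|$. By Cauchy–Schwarz,

$$\|M\|^2\ge L^{-C}d^\ell\kappa^r.\tag{12}$$

Proposition 4(a) gives $|U(x)|\le L^2d^r$ for every $x$. Over the choice of labelled nodes, $\langle R,M\rangle$ has mean $\gamma\|M\|^2$ and variance at most $L^2\gamma d^r\|M\|^2$. By Eqs. (10) and (12),

$$\langle R,M\rangle=(1+o_P(1))\,\gamma\|M\|^2.\tag{13}$$

Also, by Markov's inequality, with probability $1-o(1)$,

$$\Phi^2:=\sum_{z\in\mathcal U}\varphi(z)^2\le L^Cd^r\big(\gamma^2\|M\|^2+\gamma d^\ell\big).\tag{14}$$

*The statistic.* Condition on the classes, the labelled set and the search to depth $\ell-1$. Let $\nu_\tau=(1+o(1))qn/2$ be the expected number of class-$\tau$ landmarks at distance greater than $\ell$. The odds of an edge from a class-$\tau$ node to $z$ are

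$$\rho_{\tau z}=(d'+\tau\mu'\sigma_z)/n,\qquad d'=d+O(1/n),\quad\mu'=\mu+O(1/n).$$

Put $a_\tau=\sum_{z\in\mathcal U}\rho_{\tau z}$ and $b_\tau=\sum_{z\in\mathcal U}\rho_{\tau z}\varphi(z)$. The conditional means of $N_0,N_1,\Sigma_1,\Sigma_2$ are exactly

$$\sum_\tau\nu_\tau,\qquad\sum_\tau\nu_\tau a_\tau,\qquad\sum_\tau\nu_\tau b_\tau,\qquad\sum_\tau\nu_\tau\Big(a_\tau b_\tau-\sum_z\rho_{\tau z}^2\varphi(z)\Big).$$

Each statistic is a sum of independent contributions from the nodes. Up to factors $L^C$, their standard deviations are at most

$$\sqrt{qd^\ell},\qquad\sqrt{qd^\ell},\qquad\Phi\sqrt q,\qquad\Phi\sqrt{qd^\ell/n}.$$

Up to the same factors, $\mathbb EN_1\le qd^\ell$ and $|\mathbb E\Sigma_1|\le q\Phi d^{\ell/2}$, and the term containing $\rho_{\tau z}^2$ is at most $q\Phi d^{\ell/2}/n$. Moreover $\mathbb EN_0\sim qn$. Replacing each statistic by its mean therefore gives

$$\begin{aligned}T&=\frac{\nu_+\nu_-}{\nu_++\nu_-}(a_+-a_-)(b_+-b_-)+O_P\big(L^C\Phi\sqrt{qd^\ell/n}\big)\\&=(1+o(1))\frac{q\mu^2}n\,m(\mathcal U)\,\langle R,M\rangle+O_P\big(L^C\Phi\sqrt{qd^\ell/n}\big).\end{aligned}$$

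Divide by $q\mu^{\ell+1}\gamma\|M\|^2/n$. By Eqs. (11) and (13), the first term becomes $Y_{j_0}+o_P(1)$. By Eqs. (12) and (14), the square of the second is

$$O_P\Big(L^C\,\frac n{q\kappa^{\ell+r}}\Big(d^{-s}+\frac1{\gamma d^s\kappa^r}\Big)\Big),$$

which tends to zero by Eq. (10). The output is thus correct with probability at least $\mathbb P(\sigma_oY>0)-o(1)$. ∎

### C.2 Supplementary

**Proposition 1 (Ball sizes).** *For class sizes $\pi_cn+O(L)$, overwhelmingly every ball of radius $j\le\log_dn$ has at most $L^2d^j$ nodes, and every degree is at most $L^2$. The same bounds hold for the generations and offspring numbers of the trees used above, up to that depth.*

*Proof.* For $0\le u\le1$, the binomial or Poisson offspring law gives

$$\mathbb E\big[\exp(u\,v(S_{j+1}))\mid\text{past}\big]\le\exp\big(ud(1+Cu+CL/n)\,v(S_j)\big).$$

Iterate backwards from $u=c\,d^{-j}$ with $c$ small. The product of the correction factors stays bounded, so $\mathbb E\exp(c\,d^{-j}v(S_j))\le C$. Markov's inequality and a union bound finish the proof. ∎

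**Proposition 2 (Extrapolation weights).** *Let $m\ge16K^2$ and $\Gamma=64K^2/m$. There are $\alpha_0,\dots,\alpha_{m-1}$ with $\max_j|\alpha_j|\le\Gamma$ and $\sum_j\alpha_j^2\le\Gamma$ such that $\psi(p)=\sum_j\alpha_j(1-p)^j$ satisfies $|\psi|\le8K$ on $[0,1]$ and $|\psi-1|\le8K/K!$ on $[0,\frac1{2m}]$.*

*Proof.* Let $g$ be a polynomial of degree less than $K$, with supremum norm $\|g\|_\infty$ on $[0,m-1]$. Markov's polynomial inequality gives $|g'|\le2K^2\|g\|_\infty/(m-1)$ there. Hence $|g|\ge\|g\|_\infty/2$ at no fewer than $m/(16K^2)$ integers, and $\|g\|_\infty^2\le\Gamma\sum_jg(j)^2$.

Let $\alpha$ be the polynomial of degree less than $K$ with $\sum_j\alpha(j)g(j)=g(0)$ for all such $g$, and put $\alpha_j=\alpha(j)$. Then

$$\sum_j\alpha_j^2=\alpha(0)\le\|\alpha\|_\infty\le\Big(\Gamma\sum_j\alpha_j^2\Big)^{1/2}.$$

This gives the first two bounds, and $\sum_j|\alpha_j|\le\sqrt{m\Gamma}=8K$. For $p\le\frac1{2m}$, write $(1-p)^j=\exp(-jy)$ with $jy\le1$. Its Taylor polynomial of degree $K-1$ in $j$ has error at most $1/K!$, and the weights send that polynomial to $1$. ∎

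The next inequality is a form of the known subadditivity of Hellinger distance; compare [20].

**Proposition 3 (Hellinger chain rule).** *Let $P,Q$ be laws of a finite sequence. Let $\delta_i$ be the squared Hellinger distance between the two conditional laws of term $i$ given the past. Then $\mathrm{Hel}^2(P,Q)\le10\,\mathbb E_Q\sum_i\delta_i$.*

*Proof.* Work under $Q$, and put $A=\mathbb E\sum_i\delta_i$. Let $R_i$ be the square root of the likelihood ratio of $P$ to $Q$ for the first $i$ terms. Then $\mathbb E[R_i\mid\text{past}]=R_{i-1}(1-\delta_i)$, and $R_i^2$ is a supermartingale.

Let $\tau$ be the first time that $R_i>2$, or the last index if there is none. Then $1-\mathbb ER_\tau\le2A$, so $\mathbb E(R_\tau-1)^2\le4A$. Since $y\le2(y-1)^2$ for $y\ge2$, we get $\mathbb E[R_\tau;R_\tau>2]\le8A$. Finally,

$$1-\mathrm{Hel}^2(P,Q)\ge\mathbb E[R_\tau;R_\tau\le2]\ge1-10A.\qquad∎$$

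**Proposition 4 (Growth along unique geodesics).** *Assume Eq. (4) and put $\varepsilon=d^\ell/n$. Let $U=U_i\subseteq S_i$ be determined by the classes and the search to depth $i$. Let $U_{j+1}$ consist of the nodes of $S_{j+1}$ that have exactly one neighbour in $S_j$, that neighbour lying in $U_j$. Overwhelmingly, for $i\le j\le\ell$:*

*(a) $|U_j|\le L^2|U|d^{j-i}$ and $|v(U_j)/d^{j-i}-v(U)|\le L^C(\varepsilon v(U)+d^{i/2})$.*

*(b) In the model of Theorem 3, $|m(U_j)/\mu^{j-i}-m(U)|\le L^C(\varepsilon|m(U)|+\varepsilon|\mu|^i+d^{i/2})$.*

*Proof.* The first bound follows from the exponential moment in Proposition 1, started from $U$.

Given the search to depth $j$, the undiscovered nodes choose their neighbours in $S_j$ independently. By Bernstein's inequality, overwhelmingly $v(U_{j+1})$, $m(U_{j+1})$ and $m(S_{j+1})$ are each within $L^Cd^{j/2}$ of their conditional means. The conditional mean of $v(U_{j+1})$ is $d\,v(U_j)(1+O(L^2\varepsilon))$. Dividing by $d^{j+1-i}$ and summing over $O(L)$ steps gives (a).

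For (b), put $m_j=m(S_j)$ and $\bar m_j=\sum_{i'\le j}m_{i'}$. Let $u_\tau$ be the number of undiscovered nodes of class $\tau$. Let $e_\tau$ be the probability that such a node has no neighbour in $S_j$. Then

$$u_\tau=\tfrac12\Big(n-\sum_{i'\le j}|S_{i'}|-\tau\bar m_j\Big),\qquad e_\tau=\exp\Big(-\frac{d''|S_j|+\tau\mu''m_j}n\Big),$$

where $d''=d+O(1/n)$ and $\mu''=\mu+O(1/n)$. The conditional mean of $m_{j+1}$ is

$$\sum_\tau\tau u_\tau(1-e_\tau)=\mu m_j+O\big(L^2\varepsilon(|m_j|+|\bar m_j|)\big).$$

Since $|\mu|>\sqrt d$, induction gives $|m_j|+|\bar m_j|\le L^C|\mu|^j$.

With $d',\mu'$ as in the proof of Theorem 3, the conditional mean of $m(U_{j+1})$ is

$$\sum_\tau\tau u_\tau e_\tau\,\frac{d'|U_j|+\tau\mu'm(U_j)}n=\mu\,m(U_j)\big(1+O(L^2\varepsilon)\big)+O\big(L^C\varepsilon|\mu|^j\big).$$

Here we used $|u_+e_+-u_-e_-|\le C(|m_j|+|\bar m_j|)$. Divide by $\mu^{j+1-i}$ and sum over the steps. Since $d^{j/2}/|\mu|^{j-i}\le d^{i/2}$, this gives (b). ∎
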